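# Right Bregman Firmly Nonexpansive Operators Common to All Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study operators that are right Bregman firmly nonexpansive for many integral functionals at once. The operators are self-maps of the set of functions on a finite measure space whose essential range is a compact subset of a given open interval. We prove that if the property holds for a separating family of entropies, such as the power or exponential entropies with exponents unbounded in both directions, then it holds for every entropy. The operator is then the restriction of a proximal mapping, preserves order, and is nonexpansive in every $L^q$ norm. In dimension at least two, and for entropies with monotone second derivative, separation is also necessary for this conclusion. When the interval is the real line, we classify these operators: they are exactly those whose level sets solve a parametric submodular minimization problem, as in total variation denoising. The corresponding left operators are only the pointwise truncations.

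2020 Mathematics Subject Classification: 47H05, 47H07, 47H09, 49Q20, 52A41.

Key words and phrases. Bregman distance, Bregman firmly nonexpansive operator, coarea formula, cyclic monotonicity, entropy, order preserving operator, proximal mapping, submodular function.

## 1 Introduction

Martín-Márquez, Reich and Sabach [16] call an operator $T$ right Bregman firmly nonexpansive (R-BFNE) with respect to a convex function $f$ if

$$\langle \nabla f(Tx)-\nabla f(Ty),\,(x-Tx)-(y-Ty)\rangle\ge 0$$

for all $x$ and $y$. In their list of examples [16, Table 4], the same operators recur for the Boltzmann-Shannon entropy, the Fermi-Dirac entropy and the exponential. The reason is that on the real line, for strictly convex $f$, the inequality says only that $T$ and $I-T$ are nondecreasing. Products of such operators are therefore R-BFNE for all the functions $\sum_i\varphi(x_i)$ at once (*cf.* [16, Lemma 6.1 and Remark 6.2]). We ask which operators have this property in general, and how many functions $\varphi$ must be tested in order to detect it. The theory has been developed for one function at a time (see [6, 14, 16]), and these questions do not seem to have been considered.

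Several particular optimization problems are known to have solutions that do not depend on a convex loss. This is so for isotonic regression [3], conditional expectation [2], separable minimization over submodular base polyhedra [1, 10], and the dual of total variation denoising [13]. The closest converse we know is due to Kruglyak and Setterqvist [15] and Kirisits, Scherzer and Setterqvist [13, Proposition 2.5]. It says that a compact convex subset of $\mathbb R^n$ offers each point a best approximation common to all convex losses $\sum_i\varphi(x_i-y_i)$ if and only if it is a base polyhedron. There the space is finite dimensional, all losses are tested, and the operator solves a minimization problem from the outset.

Here we start with an arbitrary self-map and assume only two-point inequalities. One such inequality does not make an operator variational, since resolvents of nonzero skew-symmetric matrices are firmly nonexpansive but are not gradients. We show that a suitable sequence of them does, and that it also dictates the form of the minimization problem.

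Section 2 describes the setting, in which $T$ acts on all functions on a finite measure space with essential range compactly contained in an open interval. In Section 3 we prove that an operator which is R-BFNE for a separating family of entropies is R-BFNE for all of them, is the restriction of a proximal mapping, preserves order and is nonexpansive in all $L^q$ norms (Theorem 3.5). In Section 4, where the interval is $\mathbb R$, we classify these operators and obtain a coarea formula for the underlying convex function (Theorem 4.3). Section 5 shows that only truncations have the analogous left property (Theorem 5.1). Section 6 contains examples. In particular, in dimension at least two, separation is necessary for Theorem 3.5 among families of entropies with monotone second derivative (Theorem 6.2).

## 2 Preliminaries

Throughout, $(\Omega,\Sigma,\mu)$ is a measure space with $0<\mu(\Omega)<\infty$. Sets and functions are identified modulo null sets. Integrals without a differential are taken with respect to $\mu$, and $\langle x,y\rangle:=\int xy$. The symbols $\vee$, $\wedge$ and $\operatorname{med}$ denote the pointwise maximum, minimum and median, and $[x,y]$ is the set of measurable $z$ with $x\le z\le y$.

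We fix a nonempty open interval $U\subset\mathbb R$ and put

$$K:=\{x\in L^\infty(\mu):\ \alpha\le x\le\beta\ \text{ for some }\alpha,\beta\in U\}.$$

If $\Omega$ consists of $n$ atoms, then $K=U^n$, as in [16, Remark 6.2]. In infinite dimensions we use bounded functions, rather than a reflexive space, so that all the functionals below have a common open domain.

### 2.1 Entropies

An *entropy* is a differentiable and strictly convex function $\varphi:U\to\mathbb R$. Its derivative $p:=\varphi'$ is continuous and strictly increasing. The functional $f(x)=\int\varphi(x)$ has gradient $p(x)$ at $x\in K$.

A *segment* is an interval $B=[s,t]\subset U$ with $s<t$. We write $|B|:=t-s$ and $p[B]:=p(t)-p(s)$.

**Definition 2.1** (Separating family). A family $\Phi$ of entropies is *separating* if

$$\inf_{\varphi\in\Phi}\frac{\varphi'[B]}{\varphi'[B']}=0$$

for every ordered pair of disjoint segments $B,B'$.

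**Example 2.2** (Exponential and power entropies). Let $\varphi_\lambda''(s)=e^{\lambda s}$, or let $U\subset(0,\infty)$ and $\varphi_\lambda''(s)=s^{\lambda-2}$. The second family contains the Burg entropy ($\lambda=0$) and the Boltzmann-Shannon entropy ($\lambda=1$). If $B$ lies strictly to the left of $B'$, then $\varphi_\lambda'[B]/\varphi_\lambda'[B']$ is a positive continuous function of $\lambda$. It tends to $0$ as $\lambda\to+\infty$ and to $+\infty$ as $\lambda\to-\infty$. Hence, in either case, $\{\varphi_\lambda:\lambda\in\Lambda\}$ is separating if and only if $\Lambda$ is unbounded both above and below. In particular, the family of all entropies is separating.

### 2.2 Bregman firmly nonexpansive operators

Following [16, Definitions 2.2 and 2.3], we say that $T:K\to K$ is *R-BFNE with respect to* $\varphi$ if

$$\langle p(Tx)-p(Ty),Tx-Ty\rangle\le\langle p(Tx)-p(Ty),x-y\rangle\qquad\forall x,y\in K,\tag{1}$$

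and *L-BFNE with respect to* $\varphi$ if

$$\langle p(Tx)-p(Ty),Tx-Ty\rangle\le\langle p(x)-p(y),Tx-Ty\rangle\qquad\forall x,y\in K.\tag{2}$$

We call $T$ *universal* if it is R-BFNE with respect to every entropy. No continuity of $T$ is assumed.

### 2.3 Monotone and proximal mappings

We use the following classical facts.

(F1) If $C$ is a nonempty compact convex subset of a finite dimensional space $Y$ and $A:C\to Y^*$ is continuous, then some $z\in C$ satisfies $\langle Az,\zeta-z\rangle\ge0$ for all $\zeta\in C$ [12].

(F2) Every nonempty cyclically monotone subset of $L^2\times L^2$ lies in the graph of the subdifferential of a proper, lower semicontinuous and convex function [18].

(F3) For such a function $J$, let $\operatorname{prox}_Jx$ be the minimizer of $J+\frac12\|\cdot-x\|_2^2$. Then $u=\operatorname{prox}_Jx$ if and only if $x-u\in\partial J(u)$. The mapping $\operatorname{prox}_J$ is nonexpansive and is the gradient of a convex function. If $J(v)<\infty$, then $\operatorname{prox}_{\varepsilon J}v\to v$ as $\varepsilon\downarrow0$. See [4, 17], and [11] for related characterizations of proximal mappings by potentials.

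## 3 Rigidity of right Bregman firmly nonexpansive operators

In this section, $\Phi$ is a separating family and $T:K\to K$ is R-BFNE with respect to each $\varphi\in\Phi$. We construct, for each level $t$, a potential for the mapping $x\mapsto\mathbf 1_{\{Tx>t\}}$.

The idea of looking for such a potential comes from a theorem of Saks and Yu [19], by which a monotone mapping with finite range on a convex subset of $\mathbb R^n$ is cyclically monotone. We cannot apply it here: the range may be infinite, and monotonicity of our mapping is not yet known. We use the order structure of $K$ instead.

**Lemma 3.1** (Locality). *Let $x,y\in K$ and $t\in U$.*

(i) *If $y\le x$, and $y=x$ on $\{Tx>t\}$, then $Ty\vee t=Tx\vee t$.*

(ii) *If $y\ge x$, and $y=x$ on $\{Tx<t\}$, then $Ty\wedge t=Tx\wedge t$.*

*Proof.* We prove (i), since (ii) is symmetric. Put $u=Tx$ and $v=Ty$. Choose a segment $B=[\alpha,t]$ with $\alpha\le v$. The function $x-y$ is nonnegative and vanishes outside $\{u\le t\}$. Hence the right-hand side of (1) is at most $p[B]\,\|x-y\|_1$.

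Suppose that $u\vee t\ne v\vee t$. Then some segment $B'\subset(t,\infty)$ with rational endpoints lies between $u$ and $v$ on a set $D$ of positive measure. The integrand on the left of (1) is nonnegative, so

$$\varphi'[B']\,|B'|\,\mu(D)\le\varphi'[B]\,\|x-y\|_1\qquad\forall\varphi\in\Phi .$$

This contradicts Definition 2.1. $\square$

For $x\le y$ in $K$ and $t\in U$, define

$$Z_t(x,y):=\{z\in[x,y]:\ z=x\text{ on }\{Tz>t\},\ \ z=y\text{ on }\{Tz<t\}\}.$$

**Lemma 3.2** (Interpolation at a level). *Let $x\le y$ in $K$ and $t\in U$.*

(i) *The set $Z_t(x,y)$ is nonempty.*

(ii) *If $t_n\to t$, $z_n\in Z_{t_n}(x,y)$ and $z_n\rightharpoonup z$ in $L^2$, then $z\in Z_t(x,y)$.*

(iii) *We have $Tx\le Ty$. Every $z\in Z_t(x,y)$ satisfies $Tz=\operatorname{med}(Tx,t,Ty)$. In particular, $z=x$ on $\{Tx>t\}$ and $z=y$ on $\{Ty<t\}$.*

*Proof.* Fix $\varphi\in\Phi$ and put $Mz:=p(Tz)$. By (1), $M$ is monotone.

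We first show that $M$ is continuous from the $L^\infty$ norm to the $L^1$ norm. Let $z,\zeta\in K$, $\delta=\|\zeta-z\|_\infty>0$, $g=|M\zeta-Mz|$ and $d=|T\zeta-Tz|$. Inequality (1) gives $\int g\,(d-\delta)\le0$, and hence

$$\int_{\{d>2\delta\}}g\le\int_{\{d\le2\delta\}}g .$$

For fixed $z$, the right-hand side tends to $0$ with $\delta$, because $p$ is continuous and $Tz$ takes its values in a compact subset of $U$. Thus $\int g\to0$.

Next, for $z\in[x,y]$, consider the conditions

$$\langle Mz-p(t),\zeta-z\rangle\ge0\qquad\forall\zeta\in[x,y],\tag{3}$$

$$\langle M\zeta-p(t),\zeta-z\rangle\ge0\qquad\forall\zeta\in[x,y].\tag{4}$$

If $z\in Z_t(x,y)$, then the integrand in (3) is nonnegative. Conversely, if (3) holds, take $\zeta$ equal to $x$ on $\{Tz>t\}$, to $y$ on $\{Tz<t\}$, and to $z$ elsewhere. The integrand is then nonpositive, so it vanishes, and $z\in Z_t(x,y)$.

Conditions (3) and (4) are equivalent by Minty's argument. Indeed, (3) implies (4) by monotonicity. For the converse, replace $\zeta$ in (4) by $z+\varepsilon(\zeta-z)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$.

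Assertion (ii) now follows by passing to the limit in (4). For each $\zeta$, the inequality in (4) defines a weakly closed subset of the weakly compact set $[x,y]\subset L^2$. These subsets have the finite intersection property, by monotonicity and (F1) applied on the convex hull of finitely many $\zeta$. This proves (i).

Finally, let $z\in Z_t(x,y)$. Lemma 3.1 gives

$$Tx\vee t=Tz\vee t\qquad\text{and}\qquad Ty\wedge t=Tz\wedge t .$$

Hence $\{Tx>t\}\subset\{Ty\ge t\}$. This holds for all rational $t\in U$, so $Tx\le Ty$. The two displayed identities now yield the rest of (iii). $\square$

By Lemma 3.2 and weak compactness, we may define

$$c_t(x,y):=\min\Big\{\int(y-z):\ z\in Z_t(x,y)\Big\}.$$

These numbers will be the increments of our potential.

**Lemma 3.3** (Properties of $c_t$). *Let $x\le y$ in $K$, $u=Tx$ and $v=Ty$.*

(i) *The function $t\mapsto c_t(x,y)$ is nonincreasing and right continuous. For all but countably many $t$, every $z\in Z_t(x,y)$ attains the minimum.*

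(ii) $\displaystyle\int_{\{u>t\}}(y-x)\le c_t(x,y)\le\int_{\{v>t\}}(y-x)$.

(iii) $\displaystyle\int(v\vee t-u\vee t)\le c_t(x,y)\le\int(y-x)-\int(v\wedge t-u\wedge t)$.

(iv) *If $y\le y'\in K$, then $c_t(x,y')=c_t(x,y)+c_t(y,y')$.*

*Proof.* Write $c_t=c_t(x,y)$ and let $M$ be as above. Let $s<t$, $z\in Z_s(x,y)$, $z'\in Z_t(x,y)$ and $D=\{u\le s,\ v\ge t\}$. Put $\Delta=p(t)-p(s)$.

By Lemma 3.2(iii), $0\le Mz'-Mz\le\Delta$, and on $D$ we have $Tz=s$ and $Tz'=t$. At each point outside $D$, either $z=x$ or $z'=y$, so $z'\ge z$ there. Consequently, (1) gives

$$\Delta\,(t-s)\,\mu(D)\le\langle Mz'-Mz,z'-z\rangle\le\Delta\int(z'-z).$$

Taking $z$ to be a minimizer, we obtain

$$c_s\ge\int(y-z')+(t-s)\,\mu\{u\le s,\ v\ge t\}\qquad\forall z'\in Z_t(x,y).\tag{5}$$

(i) By (5), $c_t$ is nonincreasing. At each of its continuity points, letting $s\uparrow t$ in (5) shows that every $z'$ is a minimizer. If $t_n\downarrow t$, then minimizers $z_n\in Z_{t_n}(x,y)$ have a weakly convergent subsequence, whose limit lies in $Z_t(x,y)$. Hence $c_t\le\lim c_{t_n}$, which proves right continuity.

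(ii) Lemma 3.2(iii) gives the lower bound. It also gives $c_{t'}\le\int_{\{v\ge t'\}}(y-x)\le\int_{\{v>t\}}(y-x)$ for $t'>t$. Let $t'\downarrow t$.

(iii) Sum (5) over a partition of $[s,t]$ and let the mesh tend to zero. The length of $[s,t]\cap[u,v]$ is $\operatorname{med}(u,t,v)-\operatorname{med}(u,s,v)$, so

$$c_s-c_t\ge\int\big(\operatorname{med}(u,t,v)-\operatorname{med}(u,s,v)\big).$$

Choose $t\in U$ above the essential supremum of $v$. Then $c_t=0$ by (ii), and we get the lower bound at level $s$. Choose instead $s\in U$ below the essential infimum of $u$. Then $c_s=\int(y-x)$, and we get the upper bound at level $t$.

(iv) By right continuity, we may discard countably many levels. We thus assume that $\mu\{v=t\}=0$ and that $t$ is not exceptional in (i) for any of the three pairs. Put $F=\{v>t\}$, and take $z_1\in Z_t(x,y)$ and $z_2\in Z_t(y,y')$. Then $z_1=y$ outside $F$ and $z_2=y$ on $F$. Hence

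$$z:=z_1+z_2-y$$

equals $z_1$ on $F$, equals $z_2$ outside $F$, and satisfies $z_1\le z\le z_2$.

By Lemma 3.2(iii), $Tz\ge Tz_1\ge t$ on $F$, and $Tz\le Tz_2\le t$ outside $F$. In particular, $z_1=z$ on $\{Tz>t\}$. Lemma 3.1(i) therefore gives $\{Tz>t\}=\{Tz_1>t\}$, and on this set $z=z_1=x$. In the same way, Lemma 3.1(ii) gives $\{Tz<t\}=\{Tz_2<t\}$, and on this set $z=z_2=y'$.

Thus $z\in Z_t(x,y')$. It remains to integrate the identity $y'-z=(y-z_1)+(y'-z_2)$. $\square$

Fix $x_0\in K$ and define

$$W_t(x):=c_t(x\wedge x_0,x)-c_t(x\wedge x_0,x_0).$$

By Lemma 3.3(iv), $x\wedge x_0$ can be replaced here by any common lower bound of $x$ and $x_0$ in $K$. It follows that

$$W_t(y)-W_t(x)=c_t(x,y)\qquad\text{whenever }x\le y .$$

Moreover, $W_t(x_0)=0$, and $W_t(x)$ is right continuous in $t$.

**Proposition 3.4** (Level sets are subgradients). *Let $x,y\in K$, $t\in U$, $E=\{Tx>t\}$ and $v=Ty$. Then*

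$$W_t(y)-W_t(x)\ge\int_E(y-x)+\int_E(t-v)^++\int_{\Omega\setminus E}(v-t)^+.\tag{6}$$

*Proof.* Both sides are right continuous in $t$, so we may assume that $\mu\{Tx=t\}=0$. Let $(g\,|\,h)$ denote the function equal to $g$ on $E$ and to $h$ elsewhere. Put

$$x_-=(x\,|\,x\wedge y),\quad x_+=(x\vee y\,|\,x),\quad \xi=(x\vee y\,|\,x\wedge y),\quad \eta=(y\,|\,x\wedge y).$$

By Lemma 3.1, $\{Tx_->t\}=E$ and $\{Tx_+<t\}=\Omega\setminus E$. Since $x_-\le\xi\le x_+$, we have $T\xi>t$ on $E$ and $T\xi<t$ outside $E$. Since $\eta\le\xi$ and $\eta\le y$, we also have $T\eta<t$ outside $E$ and $T\eta\le v$.

Lemma 3.3(ii), applied to $x_-\le x$ and to $x_-\le\xi$, gives $W_t(x)=W_t(x_-)$ and

$$W_t(\xi)-W_t(x)\ge\int_E(\xi-x).$$

The upper bound in Lemma 3.3(iii), applied to $\eta\le\xi$, gives

$$W_t(\eta)-W_t(\xi)\ge\int_E(y-\xi)+\int(T\xi\wedge t-T\eta\wedge t)\ge\int_E(y-\xi)+\int_E(t-v)^+.$$

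The lower bound, applied to $\eta\le y$, gives

$$W_t(y)-W_t(\eta)\ge\int(v\vee t-T\eta\vee t)\ge\int_{\Omega\setminus E}(v-t)^+.$$

Adding these three inequalities proves (6). $\square$

We can now prove our first main result.

**Theorem 3.5** (Rigidity). *Let $T:K\to K$ be R-BFNE with respect to every member of a separating family of entropies. Then the following statements hold.*

(i) *The operator $T$ is universal. More strongly, for every entropy $\varphi$ and all $x_1,\dots,x_n\in K$, with $x_{n+1}=x_1$ and $a_k=x_k-Tx_k$,*

$$\sum_{k=1}^n\langle\varphi'(Tx_k),a_{k+1}-a_k\rangle\le0 .\tag{7}$$

(ii) *There is a proper, lower semicontinuous and convex function $J$ on $L^2$ such that $T=\operatorname{prox}_J$ on $K$.*

(iii) *If $x,y\in K$ and $x\le y+\gamma$ for a constant $\gamma\ge0$, then $Tx\le Ty+\gamma$. In particular, $T$ preserves order.*

(iv) *We have $\|Tx-Ty\|_q\le\|x-y\|_q$ for all $x,y\in K$ and $1\le q\le\infty$.*

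*Proof.* (i) Put $V_t(x):=W_t(x)-\int(Tx-t)^+$. The last two terms in (6) add up to $\int(v-t)^+-\int_E(v-t)$, and $\int(Tx-t)^+=\int_E(Tx-t)$. Thus (6) becomes

$$V_t(y)-V_t(x)\ge\int_{\{Tx>t\}}\big((y-Ty)-(x-Tx)\big).$$

Summing around the cycle, we get

$$\sum_{k=1}^n\langle\mathbf 1_{\{Tx_k>t\}},a_{k+1}-a_k\rangle\le0 .$$

Integrate against $d\varphi'(t)$ over a segment $[\alpha,\beta]$ containing the values of all the $Tx_k$. The indicator becomes $\varphi'(Tx_k)-\varphi'(\alpha)$, and the terms containing $\varphi'(\alpha)$ cancel. This proves (7). For $n=2$, it is (1).

(ii) Take $\varphi(s)=s^2/2$ in (7). By (F2), there is a proper, lower semicontinuous and convex $g$ with $Tx\in\partial g(x-Tx)$ for all $x\in K$. Then $J=g^*$ satisfies $x-Tx\in\partial J(Tx)$.

(iii) Order preservation is Lemma 3.2(iii). By Lemma 3.3(iii), $\int(Ty-Tx)\le\int(y-x)$ whenever $x\le y$. As in [9], it follows that for arbitrary $x,y\in K$,

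$$\int(Tx-Ty)^+\le\int\big(Tx-T(x\wedge y)\big)\le\int(x-y)^+.\tag{8}$$

Suppose that $x\le y+\gamma$ but $Tx\not\le Ty+\gamma$. Then there is $t$ such that $D=\{Ty<t,\ Tx>t+\gamma\}$ has positive measure, and necessarily $t,t+\gamma\in U$. Let $x'$ equal $x$ on $\{Tx>t+\gamma\}$ and $x\wedge y$ elsewhere. Let $y'$ equal $y$ on $\{Ty<t\}$ and $x\vee y$ elsewhere. Then $x'-y'\le\gamma\mathbf 1_D$. By Lemma 3.1, however, $Tx'-Ty'=Tx-Ty>\gamma$ on $D$. This contradicts (8).

(iv) The cases $q=1$ and $q=\infty$ follow from (8) and (iii). For $\gamma\ge0$, the function $x_\gamma=x\wedge(y+\gamma)$ belongs to $K$, and $Tx_\gamma\le Tx\wedge(Ty+\gamma)$. Hence

$$\int(Tx-Ty-\gamma)^+\le\int(Tx-Tx_\gamma)\le\int(x-y-\gamma)^+ ,$$

that is, $T$ is a complete contraction in the sense of [5]. For $1<q<\infty$, multiply by $q(q-1)\gamma^{q-2}$, integrate over $\gamma>0$, and add the same inequality with $x$ and $y$ interchanged. $\square$

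## 4 Characterization of universal operators

In this section $U=\mathbb R$, so that $K=L^\infty$.

**Definition 4.1** (Submodular family). A family $P=(P_t)_{t\in\mathbb R}$ of functions $P_t:\Sigma\to(-\infty,+\infty]$ is a *submodular family* if it has the following properties.

(P1) Each $P_t$ is proper, bounded below, and lower semicontinuous for the metric $\mu(E\triangle F)$.

(P2) For all $s\le t$ and $E,F\in\Sigma$,
$$P_s(E\cup F)+P_t(E\cap F)\le P_s(E)+P_t(F).$$

(P3) For some $m\ge0$ and all $S\in\Sigma$,
$$P_m(S)\ge P_m(\emptyset)-m\mu(S),\qquad P_{-m}(S)\ge P_{-m}(\Omega)-m\mu(\Omega\setminus S).$$

For finite-valued families, (P2) means that each $P_t$ is submodular and that $P_t(F)-P_t(E)$ is nondecreasing in $t$ whenever $E\subset F$. Given $x\in L^\infty$, put

$$Q_t^x(S):=P_t(S)+\int_S(t-x).$$

Condition (P3) says that $\emptyset$ minimizes $Q^0_m$ and that $\Omega$ minimizes $Q^0_{-m}$.

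Building a function from the minimizers of such problems is a familiar procedure for total variation and Lovász extensions [1, 7]. It rests on the comparison argument of Topkis [20]. We include the details needed in the present generality.

**Proposition 4.2** (The operator of a submodular family). *Let $P$ be a submodular family and let $x\in L^\infty$.*

(i) *Each $Q_t^x$ has a minimizer. There is a unique $u\in L^\infty$, denoted by $T_Px$, such that $\{u>t\}\subset E\subset\{u\ge t\}$ for every $t$ and every minimizer $E$ of $Q_t^x$.*

(ii) *With $a=x-T_Px$, every such minimizer satisfies*

$$P_t(E)-\int_Ea\le P_t(S)-\int_Sa\qquad\forall S\in\Sigma.\tag{9}$$

(iii) *The operator $T_P$ is universal.*

*Proof.* (i) Put $e=Q_t^x-\inf Q_t^x\ge0$. Submodularity gives $e(S\cup S')\le e(S)+e(S')$. Choose $S_n$ with $e(S_n)\le2^{-n}$. Lower semicontinuity gives first $e(\bigcup_{k\ge n}S_k)\le2^{1-n}$, and then $e(\limsup S_n)=0$.

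Let $E$ minimize $Q_s^x$ and let $F$ minimize $Q_t^y$, where $s\le t$ and $s-x<t-y$ almost everywhere. By (P2),

$$Q_s^x(E\cup F)+Q_t^y(E\cap F)\le Q_s^x(E)+Q_t^y(F)+\int_{F\setminus E}\big((s-x)-(t-y)\big).$$

Hence $F\subset E$. For fixed $x$, minimizers therefore decrease as the level increases. Comparison with (P3) shows that they are empty for $t>m+\|x\|_\infty$ and equal to $\Omega$ for $t<-m-\|x\|_\infty$. Choose a minimizer $E_r$ at each rational level $r$. Then $u(\omega):=\sup\{r:\omega\in E_r\}$ has the required property, and this property determines $u$.

(ii) Fix $\delta>0$ and put $t_k=t+k\delta$ for $k\in\mathbb Z$. Choose minimizers $E_k$ of $Q^x_{t_k}$ with $E_0=E$. Then $t_k\le u\le t_{k+1}$ on $E_k\setminus E_{k+1}$.

For $k\ge0$, put $D_k=(E_k\setminus E_{k+1})\setminus S$. By (P2),

$$P_t(S\cup E_k)+P_{t_k}(E_k\setminus D_k)\le P_t(S\cup E_{k+1})+P_{t_k}(E_k).$$

The minimality of $E_k$ now gives

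$$P_t(S\cup E_k)\le P_t(S\cup E_{k+1})+\int_{D_k}(x-t_k).$$

We have $x-t_k\le a+\delta$ on $D_k$, and $E_k$ is empty for large $k$. Iterating, we obtain

$$P_t(S\cup E)\le P_t(S)+\int_{E\setminus S}(a+\delta).\tag{10}$$

For $k\le0$, put $S'=S\cup E$ and $D'_k=S'\cap(E_{k-1}\setminus E_k)$. By (P2),

$$P_{t_k}(E_k\cup D'_k)+P_t(S'\cap E_k)\le P_{t_k}(E_k)+P_t(S'\cap E_{k-1}).$$

Minimality gives

$$P_t(S'\cap E_k)\le P_t(S'\cap E_{k-1})-\int_{D'_k}(x-t_k).$$

Here $x-t_k\ge a-\delta$ on $D'_k$, and $E_k=\Omega$ for sufficiently negative $k$. Therefore

$$P_t(E)\le P_t(S\cup E)-\int_{S\setminus E}(a-\delta).\tag{11}$$

Combine (10) and (11) and let $\delta\downarrow0$.

(iii) Let $u=T_Px$, $v=T_Py$, $a=x-u$ and $b=y-v$. For all but countably many $t$, the sets $\{u>t\}$ and $\{v>t\}$ minimize $Q_t^x$ and $Q_t^y$, respectively. Apply (9) to each of them, with the other as competitor, and add. This gives

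$$\langle\mathbf 1_{\{u>t\}}-\mathbf 1_{\{v>t\}},a-b\rangle\ge0 .$$

Integration against the atomless measure $d\varphi'(t)$ yields (1). $\square$

Our second main result is that every universal operator arises in this way. The representation (12) below is a level-dependent version of the generalized coarea formula studied in [8, 21].

**Theorem 4.3** (Characterization of universal operators). *For $T:L^\infty\to L^\infty$, the following statements are equivalent.*

(i) *$T$ is R-BFNE with respect to every member of some separating family of entropies on $\mathbb R$.*

(ii) *$T$ is universal.*

(iii) *$T=T_P$ for a submodular family $P$.*

*In this case, $P$ can be chosen so that*

$$J(v):=\int_{\mathbb R}P_t(\{v>t\})\,dt\tag{12}$$

*is a proper, lower semicontinuous and convex function on $L^2$, and $T=\operatorname{prox}_J$ on $L^\infty$.*

*Proof.* Statements (i) and (ii) are equivalent by Theorem 3.5 and Example 2.2, and (iii) implies (ii) by Proposition 4.2. Assume (ii).

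*Step 1: construction of $P$.* Construct $W_t$ with $x_0=0$, put $u_0=T0$, and define

$$G_t(S):=\sup_{x\in L^\infty}\Big(\int_Sx-W_t(x)\Big),\qquad P_t(S):=G_t(S)-t\mu(S)+t\mu\{u_0>t\}.$$

The function $G_t$ is nonnegative and lower semicontinuous. By (6), the supremum defining $G_t(\{Tx>t\})$ is attained at $x$. In particular, $G_t(\{u_0>t\})=0$, and (P1) holds.

Since $G_t(S)-\int_Sx\ge-W_t(x)$ for all $S$, with equality for $S=\{Tx>t\}$, this set minimizes $Q_t^x$. Taking $x=0$ and $m>\|u_0\|_\infty$, we get (P3). Once (P2) is proved, Proposition 4.2(i) gives $T=T_P$.

*Step 2: proof of* (P2). Constants depending only on $t$ do not affect (P2). We may therefore work with

$$\tilde P_t(S):=G_t(S)-t\mu(S)=\sup_{x\in L^\infty}\Big(\int_Sx-W_t(x+t)\Big).$$

Let $s\le t$, $E,F\in\Sigma$ and $x,y\in L^\infty$. We must show that

$$\Big[\int_{E\cup F}x-W_s(x+s)\Big]+\Big[\int_{E\cap F}y-W_t(y+t)\Big]\le\tilde P_s(E)+\tilde P_t(F).\tag{13}$$

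By Lemma 3.3(ii), the first bracket does not decrease when $x$ is raised on $E\cup F$ or lowered outside it. The same is true of the second bracket, with $y$ and $E\cap F$. Raise both functions to $x\vee y$ on their respective sets, and lower them to $x\wedge y$ elsewhere. We may thus assume that $y\le x$, with equality outside $E\triangle F$.

Choose $z\in[y,x]$ such that $z+s\in Z_s(y+s,x+s)$ attains the minimum defining $c_s(y+s,x+s)$. Then

$$W_s(x+s)-W_s(y+s)=\int(x-z)=\int_{E\cup F}(x-z).$$

We have $z=y$ on $\{T(z+s)>s\}$. By Theorem 3.5(iii), this set contains $\{T(z+t)>t\}$. Lemma 3.3(ii) therefore gives

$$W_s(z+s)=W_s(y+s),\qquad W_t(z+t)=W_t(y+t).$$

Since also $z=y$ on $E\cap F$, the left-hand side of (13) equals

$$\int_{E\cup F}z+\int_{E\cap F}z-W_s(z+s)-W_t(z+t)=\Big[\int_Ez-W_s(z+s)\Big]+\Big[\int_Fz-W_t(z+t)\Big].$$

This proves (13), and hence (iii).

*Step 3: the coarea formula.* For $v\in L^2$, the function $t\mapsto G_t(\{v>t\})$ is a supremum of right continuous functions. Its strict superlevel sets are thus unions of intervals $[t,t+\varepsilon)$, so it is Borel. By Fubini's theorem,

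$$\int_{\mathbb R}t\,\big(\mu\{v>t\}-\mu\{u_0>t\}\big)\,dt=\tfrac12\|v\|_2^2-\tfrac12\|u_0\|_2^2,$$

and this integral converges absolutely. Hence (12) is well defined, $J(u_0)=0$, and

$$J(v)=\int_{\mathbb R}G_t(\{v>t\})\,dt-\tfrac12\|v\|_2^2+\tfrac12\|u_0\|_2^2 .$$

If $v_n\to v$ in $L^2$, then $\{v_n>t\}\to\{v>t\}$ in measure whenever $\mu\{v=t\}=0$. So $J$ is lower semicontinuous by Fatou's lemma.

Integrating (9) in $t$, with $E=\{Tx>t\}$ and $S=\{v>t\}$, we obtain

$$J(v)\ge J(Tx)+\langle x-Tx,v-Tx\rangle\qquad\forall x\in L^\infty,\ v\in L^2.\tag{14}$$

In particular, $J(Tx)$ is finite. Let $J_0(v)$ be the supremum over $x\in L^\infty$ of the right-hand side of (14). Then $J_0\le J$ is proper, lower semicontinuous and convex, and $J_0(Tx)=J(Tx)$. Thus $x-Tx\in\partial J_0(Tx)$, that is, $T=\operatorname{prox}_{J_0}$ on $L^\infty$.

It remains to prove that $J\le J_0$. Let $w\in\operatorname{dom}\partial J_0$, say $w=\operatorname{prox}_{J_0}x$ with $x\in L^2$. Choose bounded $x_n\to x$ in $L^2$. Then $Tx_n\to w$ and

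$$J(Tx_n)\le J_0(w)+\langle x_n-Tx_n,Tx_n-w\rangle .$$

Hence $J(w)\le J_0(w)$. Finally, if $J_0(v)<\infty$, then $w_\varepsilon=\operatorname{prox}_{\varepsilon J_0}v$ belongs to $\operatorname{dom}\partial J_0$, tends to $v$, and satisfies $J_0(w_\varepsilon)\le J_0(v)$. Therefore $J(v)\le J_0(v)$. $\square$

One further hypothesis singles out the families that consist of a single set function, as in total variation denoising.

**Corollary 4.4** (Operators commuting with constants). *Let $\Phi$ be a separating family on $\mathbb R$ and let $T:L^\infty\to L^\infty$. The following statements are equivalent.*

(i) *$T$ is R-BFNE with respect to each $\varphi\in\Phi$, and $T(x+\gamma)=Tx+\gamma$ for all $x\in L^\infty$ and $\gamma\in\mathbb R$.*

(ii) *$T=T_P$ for a submodular family in which $P_t$ does not depend on $t$.*

*Proof.* Under (i), $Z_t(x+t,y+t)=Z_0(x,y)+t$ whenever $x\le y$. Hence $W_t(x+t)-W_0(x)$ is independent of $x$. Each function $P_t$ constructed above thus differs from $P_0$ by a constant. Removing these constants affects neither Definition 4.1 nor $T_P$. Conversely, (ii) gives $Q_{t+\gamma}^{x+\gamma}=Q_t^x$, and (i) follows from Proposition 4.2. $\square$

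## 5 The left counterpart

We return to an arbitrary open interval $U$. For a fixed Legendre function, conjugation exchanges L-BFNE and R-BFNE operators [16, Proposition 2.7]. The conjugate operator depends on that function, so this symmetry need not survive when the function varies. In fact, the left class is much smaller.

**Theorem 5.1** (L-BFNE operators for a separating family). *Let $\Phi$ be separating and let $T:K\to K$. Then $T$ is L-BFNE with respect to each $\varphi\in\Phi$ if and only if there are measurable functions $l\le h$, with values in $[-\infty,+\infty]$, such that*

$$Tx=\operatorname{med}(l,x,h)\qquad\forall x\in K.$$

*Proof.* If $T$ has this form, then $y\le Ty<Tx\le x$ wherever $Ty<Tx$. So (2) holds pointwise.

Conversely, assume (2) for all $\varphi\in\Phi$. Let $B=[s,s']$ be a segment, and let $x,y\in K$ agree outside a set $D$ on which $x=s$ and $y=s'$. With $u=Tx$ and $v=Ty$, inequality (2) reads

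$$\langle p(v)-p(u),v-u\rangle\le p[B]\int_D(v-u).\tag{15}$$

As in Lemma 3.1, no segment disjoint from $B$ can lie between $u$ and $v$ on a set of positive measure. Thus

$$\text{almost everywhere, either }u=v\text{ or }u,v\in B.\tag{16}$$

Fix $\varphi\in\Phi$ and divide $B$ into segments $B_k=[r_{k-1},r_k]$ of equal length $\delta$. Let $u_k$ be the image under $T$ of the function equal to $r_k$ on $D$ and to $x$ elsewhere. Put $d_k=u_k-u_{k-1}$.

Apply (16) to each $B_k$. At almost every point, $|d_k|\le\delta$. Moreover, if $j<k$ are successive indices with nonzero increments, then $u_j=u_{k-1}\in B_j\cap B_k$, so $k=j+1$ and $u_j=r_j$. Hence each nonzero increment, except possibly the first and the last, goes from $r_{k-1}$ to $r_k$. It follows that

$$\sum_k\frac{|p(u_k)-p(u_{k-1})|}{p[B_k]}\,|d_k|\ge\sum_k|d_k|-2\delta\ge|v-u|-2\delta .$$

Divide (15) for $B_k$ by $p[B_k]$, sum over $k$, and let $\delta\to0$. We obtain $\int|v-u|\le\int_D(v-u)$. Therefore $v=u$ outside $D$, and $v\ge u$ on $D$.

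Let $g_r$ be the image of the constant function $r$. We have just shown that $g_r$ is nondecreasing in $r$. Changing the values of a simple function $x\in K$ one at a time, we also see that $Tx=g_r$ on $\{x=r\}$.

Let $l$ and $h$ be the infimum and supremum of the $g_r$ over rational $r\in U$. For such $r$, (16) with $D=\Omega$ shows that $g_r=l$ wherever $g_r>r$, and that $g_r=h$ wherever $g_r<r$. Thus $g_r=\operatorname{med}(l,r,h)$. So $T$ agrees with $Rx:=\operatorname{med}(l,x,h)$ on simple functions with rational values.

Finally, approximate $x\in K$ uniformly by such functions $x_n$, with values in a fixed segment $[\alpha,\beta]$ with rational endpoints. Then $g_\alpha\le Rx_n\le g_\beta$, and $Rx_n\to Rx$ uniformly. Passing to the limit in (2) for the pair $x,x_n$, we get $\langle p(Tx)-p(Rx),Tx-Rx\rangle\le0$. Hence $Tx=Rx$. $\square$

## 6 Examples

### 6.1 Universal operators

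**Example 6.1.** Each of the following is a submodular family. The first three give familiar operators.

(a) Let $P_t(S)=\int_Sg_t$, where $g_t\in L^\infty$ is nondecreasing in $t$. Then $T_P$ acts pointwise, as do the product operators of [16, Remark 6.2].

(b) Let $P_t$ be $0$ on a $\sigma$-lattice $\mathcal L\subset\Sigma$ containing $\emptyset$ and $\Omega$, and $+\infty$ elsewhere. Then $T_P$ is isotonic regression with respect to $\mathcal L$. It is conditional expectation when $\mathcal L$ is a $\sigma$-algebra.

(c) Let $P_t$ be a fixed positive multiple of the perimeter in a bounded domain, or of the cut function of a finite graph. Then $T_P$ is total variation denoising (see [7]).

(d) Let $\Omega=\{1,2\}$ carry the counting measure, and let $w:\mathbb R\to[0,\infty)$ be $1$-Lipschitz. Put $P_t(S)=t\mu(S)+w(t)$ if $S$ is a singleton, and $P_t(S)=t\mu(S)$ otherwise. Then $T_P$ is the proximal mapping of

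$$J(v)=\Big|\int_{v_1}^{v_2}w(t)\,dt\Big|+\tfrac12(v_1^2+v_2^2).$$

The jump of $\partial J/\partial v_1$ across the diagonal at $(t,t)$ is $2w(t)$. If $w$ is not constant, $J$ is therefore not the sum of a Lovász extension and a separable function. So the dependence on $t$ in Theorem 4.3 cannot be reduced to terms of type (a).

### 6.2 Families that are not separating

**Theorem 6.2** (Necessity of separation). *Assume that $\dim L^\infty\ge2$. Let $\Phi$ be a nonempty family of $C^2$ entropies, each with monotone second derivative. If $\Phi$ is not separating, then some $T:K\to K$ is R-BFNE with respect to every $\varphi\in\Phi$, but is not order preserving, not the restriction of a proximal mapping, and not universal.*

*Proof.* There are disjoint segments $B_1',B_2'$ and a constant $C$ with $\varphi'[B_1']\le C\varphi'[B_2']$ for all $\varphi\in\Phi$. Choose disjoint segments $B_1,B_2$ in the gap between them, with $B_1$ nearer to $B_1'$. We claim that

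$$\max_{B_1}\varphi''\le C_1\min_{B_2}\varphi''\qquad\forall\varphi\in\Phi,\tag{17}$$

where $C_1=\max\{1,C|B_2'|/|B_1'|\}$. This is clear if $\varphi''$ is nondecreasing in the direction from $B_1'$ to $B_2'$. Otherwise,

$$\max_{B_1}\varphi''\le\frac{\varphi'[B_1']}{|B_1'|}\le\frac{C\varphi'[B_2']}{|B_1'|}\le C_1\min_{B_2}\varphi''.$$

Split $\Omega$ into sets $\Omega_1,\Omega_2$ of positive measures $\mu_1,\mu_2$, and choose $\varepsilon>0$ with $\varepsilon^2C_1\mu_1\le4\mu_2$. Let $x_i$ be the mean of $x$ over $\Omega_i$, let $b_i$ be the midpoint of $B_i$, and let $\pi_i$ be the nearest point projection of $\mathbb R$ onto $B_i$. Define $Tx=u_1\mathbf 1_{\Omega_1}+u_2\mathbf 1_{\Omega_2}$, where

$$u_2=\pi_2\Big(\frac{x_2+b_2}2\Big),\qquad u_1=\pi_1\Big(\frac{x_1+b_1-\varepsilon(u_2-b_2)}2\Big).$$

For two points of $K$, denote the differences of $x_i$ and of $u_i$ by $h_i$ and $d_i$. Since the projections are firmly nonexpansive,

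$$d_2h_2\ge2d_2^2,\qquad d_1(h_1-\varepsilon d_2)\ge2d_1^2 .$$

The difference of the values $\varphi'(u_i)$ is $m_id_i$ for some $m_i\in\varphi''(B_i)$. Hence the right-hand side of (1) minus its left-hand side is

$$\sum_{i=1}^2\mu_im_id_i(h_i-d_i)\ge\mu_1m_1(d_1^2+\varepsilon d_1d_2)+\mu_2m_2d_2^2\ge\Big(\mu_2m_2-\frac{\varepsilon^2\mu_1m_1}4\Big)d_2^2 .$$

This is nonnegative by (17), so $T$ is R-BFNE with respect to each $\varphi\in\Phi$.

Near $(x_1,x_2)=(b_1,b_2)$, we have $\partial u_1/\partial x_2=-\varepsilon/4$ and $\partial u_2/\partial x_1=0$. Thus $T$ does not preserve order and is not a gradient. By (F3), it is not the restriction of a proximal mapping. By Theorem 3.5, it is not universal. $\square$

**Remark 6.3.** Let $\dim L^\infty\ge2$. By Theorems 3.5 and 6.2, for either family in Example 2.2, the inequalities (1) with $\lambda\in\Lambda$ force every self-map of $K$ satisfying them to be the restriction of a proximal mapping exactly when $\Lambda$ is unbounded above and below. The construction above uses only (17), which holds for every finite family of $C^2$ entropies with positive second derivatives. Hence a sequence of such entropies can suffice, but no finite family of them does. $\diamondsuit$

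## References

[1] Bach, F.: Convex analysis and optimization with submodular functions: a tutorial, arXiv:1010.4207, 2010.

[2] Banerjee, A., Guo, X. and Wang, H.: On the optimality of conditional expectation as a Bregman predictor, *IEEE Trans. Inform. Theory* **51** (2005), 2664–2669.

[3] Barlow, R. E. and Brunk, H. D.: The isotonic regression problem and its dual, *J. Amer. Statist. Assoc.* **67** (1972), 140–147.

[4] Bauschke, H. H. and Combettes, P. L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, *Springer*, New York, 2011.

[5] Bénilan, Ph. and Crandall, M. G.: Completely accretive operators, Semigroup Theory and Evolution Equations, *Marcel Dekker*, New York, 1991, 41–75.

[6] Borwein, J. M., Reich, S. and Sabach, S.: A characterization of Bregman firmly nonexpansive operators using a new monotonicity concept, *J. Nonlinear Convex Anal.* **12** (2011), 161–184.

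[7] Chambolle, A. and Darbon, J.: On total variation minimization and surface evolution using parametric maximum flows, *Int. J. Comput. Vis.* **84** (2009), 288–307.

[8] Chambolle, A., Giacomini, A. and Lussardi, L.: Continuous limits of discrete perimeters, *ESAIM Math. Model. Numer. Anal.* **44** (2010), 207–230.

[9] Crandall, M. G. and Tartar, L.: Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.* **78** (1980), 385–390.

[10] Fujishige, S.: Lexicographically optimal base of a polymatroid with respect to a weight vector, *Math. Oper. Res.* **5** (1980), 186–196.

[11] Gribonval, R. and Nikolova, M.: A characterization of proximity operators, *J. Math. Imaging Vision* **62** (2020), 773–789.

[12] Hartman, P. and Stampacchia, G.: On some non-linear elliptic differential-functional equations, *Acta Math.* **115** (1966), 271–310.

[13] Kirisits, C., Scherzer, O. and Setterqvist, E.: Invariant $\varphi$-minimal sets and total variation denoising on graphs, *SIAM J. Imaging Sci.* **12** (2019), 1643–1668; numbering as in arXiv:1807.10514.

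[14] Kostecki, R.-P.: Vaĭnberg–Brègman relative entropy and quasinonexpansive operators, arXiv:2511.14873, 2025.

[15] Kruglyak, N. and Setterqvist, E.: Discrete taut strings and real interpolation, *J. Funct. Anal.* **270** (2016), 671–704.

[16] Martín-Márquez, V., Reich, S. and Sabach, S.: Right Bregman nonexpansive operators in Banach spaces, *Nonlinear Anal.* **75** (2012), 5448–5465.

[17] Moreau, J.-J.: Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* **93** (1965), 273–299.

[18] Rockafellar, R. T.: Characterization of the subdifferentials of convex functions, *Pacific J. Math.* **17** (1966), 497–510.

[19] Saks, M. and Yu, L.: Weak monotonicity suffices for truthfulness on convex domains, Proceedings of the 6th ACM Conference on Electronic Commerce, *ACM*, New York, 2005, 286–293.

[20] Topkis, D. M.: Minimizing a submodular function on a lattice, *Oper. Res.* **26** (1978), 305–321.

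[21] Visintin, A.: Nonconvex functionals related to multiphase systems, *SIAM J. Math. Anal.* **21** (1990), 1281–1304.
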